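# AN EXACT STEP-SIZE CRITERION FOR VARIATIONAL INEQUALITIES WITH LINEARIZED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which step sizes can be used when the feasible set of a variational inequality in a Hilbert space is replaced by linearizations of its convex constraints. We assume that the cost mapping is monotone and $L$-Lipschitz continuous, that a solution and a Slater point exist, and that the constraint gradients have a modulus of continuity $\omega$. For nonincreasing, nonsummable steps with limit below $1/L$, we give a series condition under which an extragradient scheme has bounded iterates whose averages converge weakly to a solution. If the condition fails, then every deterministic scheme that moves along the negative cost and the negative constraint gradients, with boundedly many new linearizations per step, has unbounded iterates on some infinite-dimensional problem with one constraint. For constant steps the condition is $\int_0^1\omega(t)^3t^{-2}dt<\infty$, which for Hölder gradients means an exponent greater than $1/3$. For Lipschitz gradients, the iterates themselves converge weakly with every constant step below $1/L$.

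**Keywords.** Modulus of continuity; Outer approximation; Step size; Subgradient extragradient method; Variational inequalities.

**2020 Mathematics Subject Classification.** 65K15, 47J25, 90C25.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, let $c_i:\mathscr H\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, be convex and differentiable, and put $\mathbb Q:=\{x: c_i(x)\le 0\ \forall i\in I\}$. Given a monotone, $L$-Lipschitz continuous cost mapping $\mathscr A:\mathscr H\to\mathscr H$, Problem VI$(\mathbb Q,\mathscr A)$ reads:

$$\text{Find } q\in\mathbb Q \text{ such that } \langle\mathscr A(q),z-q\rangle\ge0,\quad\forall z\in\mathbb Q.$$

We write $\Theta$ for its solution set. Since the work of Fukushima [8], a standard way to avoid the projection $\mathscr P_{\mathbb Q}$ has been to project onto the polyhedron

$$C_x:=\{y\in\mathscr H: c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0\ \ \forall i\in I\}\supset\mathbb Q .$$

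Trang, Thanh, Thach and Anh [15] combined this device with the subgradient extragradient method of Censor et al. [5] in the scheme

$$y^k=\mathscr P_{C_{x^k}}[x^k-\chi\mathscr A(x^k)],\qquad x^{k+1}=\mathscr P_{W_k}[x^k-\zeta\chi\mathscr A(y^k)],\tag{1.1}$$

where $W_k=\{w:\langle x^k-\chi\mathscr A(x^k)-y^k,w-y^k\rangle\le\gamma\|x^k-y^k\|^2\}$. Their convergence theorem needs $L_i$-Lipschitz gradients $\nabla c_i$ and the restriction

$$\chi<\frac1{L+M\max_iL_i},\tag{1.2}$$

where $M$ is a constant that bounds the Lagrange multipliers. Constants like $M$ also enter the methods of [4, 11]. With exact projections, $\chi<1/L$ would be enough. A restriction like (1.2) cannot be dropped from (1.1), and Hölder gradients can defeat (1.1) for every $\chi$ (Example 4.1). But (1.1) linearizes only at the current iterate. This suggests the following question.

*If the points of linearization may be chosen freely, exactly which step sizes does a given smoothness of the constraints allow?*

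Suppose that the gradients $\nabla c_i$ have a modulus of continuity $\omega$, and that the steps $\chi_k$ are nonincreasing and nonsummable. Our answer is the condition

$$\sum_{k=1}^\infty k^2\,\theta(k/\chi_k)^2<\infty,\qquad\text{where }\ \theta(s):=\max\{t\in[0,1]:\omega(t)\ge st\}.\tag{1.3}$$

It has two explicit special cases.

- For $\omega(t)=t^\nu$ with $0<\nu<1$, it is $\sum_k(\chi_kk^{-\nu})^{2/(1-\nu)}<\infty$. Formally setting $\nu=0$ gives the square summability familiar from subgradient methods [1].
- For constant steps, it is
$$\int_0^1\frac{\omega(t)^3}{t^2}\,dt<\infty.\tag{1.4}$$
For $\omega(t)=t^\nu$, this holds exactly when $\nu>1/3$.

We prove three results, assuming that a solution and a Slater point exist.

*First*, we add to (1.1) one linearization at a running average. If (1.3) holds and $L\lim_k\chi_k+2\gamma<1$, then the iterates are bounded and their averages converge weakly to a solution. The gap on bounded sets and the constraint violation of the averages are $O(1/\sum_{j\le k}\chi_j)$.

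*Second*, if the steps are also bounded away from zero, then the iterates themselves converge weakly in three cases: the gradients are Lipschitz, $\mathscr A$ is constant on $\Theta$, or $\dim\mathscr H<\infty$. The first case removes $M$ and $L_i$ from (1.2).

*Third*, (1.3) is necessary in infinite dimension for a whole class of methods. If it fails, no deterministic scheme with boundedly many new linearizations per step (Definition 4.1) keeps its iterates bounded on all problems. This holds even if the scheme stores every linearization.

Let us place these results among earlier ones. Our averaged points are those of the accelerated mirror-prox method of Chen et al. [7]. Linearizing the constraints at such points is due to Zhang and Lan [21] in convex optimization, and was carried over to variational inequalities by Wu et al. [16]. With line searches and inner loops, the latter reach accuracy $\varepsilon$ using $O(1/\varepsilon)$ values of $\mathscr A$ and only $O(1/\sqrt\varepsilon)$ constraint gradients. Boob et al. [3] obtain the rate $O(1/k)$ by a primal-dual method, and Zhang et al. [20] obtain $O(1/\sqrt k)$ without information on multipliers. Yao et al. [19] obtain an $O(1/k)$ gap with constant steps, but their bound on the constraint violation does not tend to zero. The rates just quoted for variational inequalities concern compact subsets of $\mathbb R^n$ and Lipschitz constraint gradients.

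The exponent $1/3$ is the one at which the optimal rate $k^{-(1+3\nu)/2}$ of Hölder-smooth minimization [9, 13, 14] equals $1/k$. Our counterexample borrows the smoothed maximum and the resisting oracle from the lower bounds in [9, 13]. Those bounds concern function values and use a different function for each horizon. Here a single function must make a whole trajectory unbounded, including in borderline cases such as $\nu=1/3$. To our knowledge, neither the sufficiency nor the necessity of (1.3) has been shown before.

Section 2 contains the assumptions, the properties of the series (1.3), and a one-step estimate. Section 3 gives the scheme and its convergence. Section 4 gives the counterexamples and the resulting equivalence.

## 2. Solution Mappings and Step Sizes

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$. A *modulus* is a continuous, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is nonincreasing. Examples are $t^\nu$ and $t^\nu+t$ for $0<\nu\le1$. We fix a modulus and use the following assumptions.

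$(C_1)$ $\Theta\ne\emptyset$, and some $\hat x$ satisfies $c_i(\hat x)<0$ for all $i\in I$.

$(C_2)$ $\mathscr A$ is monotone and $L$-Lipschitz continuous on $\mathscr H$.

$(C_3)$ Each $c_i$ is convex and Fréchet differentiable, and for some $\kappa>0$,
$$\|\nabla c_i(x)-\nabla c_i(y)\|\le\kappa\,\omega(\|x-y\|),\quad\forall x,y\in\mathscr H,\ i\in I.$$

Convexity and $(C_3)$ give

$$0\le c_i(y)-c_i(x)-\langle\nabla c_i(x),y-x\rangle\le\kappa\|y-x\|\,\omega(\|y-x\|).\tag{2.1}$$

Throughout, the steps satisfy

$$\chi_1\ge\chi_2\ge\dots>0,\qquad\tau_k:=\chi_1+\dots+\chi_k\to\infty,\tag{2.2}$$

and we put $\chi_\infty:=\lim_k\chi_k$. The next two lemmas collect standard facts.

**Lemma 2.1.** *Let $\{a_k\},\{b_k\},\{d_k\}$ be nonnegative sequences with $\sum d_k<\infty$.*

(i) [2] *If $a_k\le a_{k-1}-b_k+d_k$ for all large $k$, then $\{a_k\}$ converges and $\sum b_k<\infty$.*

(ii) [17] *If $a_k\le(1-\alpha_k)a_{k-1}+\alpha_kb_k+d_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $b_k\to0$, then $a_k\to0$.*

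(iii) (Hardy and Copson [10]) *Both $\sum_n\big(\frac1n\sum_{j\le n}a_j\big)^2$ and $\sum_n\big(\sum_{j\ge n}a_j/j\big)^2$ are at most $4\sum_na_n^2$.*

**Lemma 2.2.** (see [2]) *Assume $(C_1)$–$(C_3)$.*

(i) (Minty) *If $q\in\mathbb Q$ and $\langle\mathscr A(z),q-z\rangle\le0$ for all $z\in\mathbb Q$, then $q\in\Theta$.*

(ii) (Karush–Kuhn–Tucker) *Each $q\in\Theta$ has a multiplier, that is, a vector $\lambda\in\mathbb R^m_+$ with $\mathscr A(q)+\sum_i\lambda_i\nabla c_i(q)=0$ and $\lambda_ic_i(q)=0$ for all $i$.*

(iii) (Opial) *If $\|x^k-q\|$ converges for every $q\in\Theta$ and all weak cluster points of $\{x^k\}$ lie in $\Theta$, then $\{x^k\}$ converges weakly to a point of $\Theta$.*

For $q\in\Theta$ with a chosen multiplier $\lambda$, put

$$G_q(u):=\langle\mathscr A(q),u-q\rangle+\sum_{i\in I}\lambda_ic_i(u).$$

This function is convex, and both it and its gradient vanish at $q$. Hence $G_q\ge0$ on $\mathscr H$.

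The function $\theta$ in (1.3) is nonincreasing on $(0,\infty)$. For $t\in(0,1]$, we have $t\le\theta(s)$ if and only if $s\le\omega(t)/t$.

**Lemma 2.3.** *Assume (2.2), and put $S(\eta):=\sum_kk^2\theta(\eta k/\chi_k)^2$ for $\eta>0$.*

(i) *$S(\eta)$ is finite either for all $\eta>0$ or for none.*

(ii) *For constant steps, (1.3) is equivalent to (1.4).*

(iii) *For $\omega(t)=t^\nu$ with $0<\nu<1$, (1.3) is equivalent to $\sum_k(\chi_kk^{-\nu})^{2/(1-\nu)}<\infty$.*

(iv) *If $s>\omega(1)$, then $t\,\omega(t)\le s\,(t^2+\theta(s)^2)$ for all $t\ge0$.*

*Proof.* (i) Let $N$ be a positive integer. If $j\ge1$ and $Nj\le k<N(j+1)$, then $k\le2Nj$ and $k/(N\chi_k)\ge j/\chi_j$. Hence $S(\eta/N)\le N^3+4N^3S(\eta)$. Since $S$ is nonincreasing, the claim follows.

(ii) Since $\theta$ is monotone and bounded, the series converges if and only if the following integral does:

$$\int_0^\infty s^2\theta(s)^2\,ds=\int_0^12t\int_0^{\omega(t)/t}s^2\,ds\,dt=\frac23\int_0^1\frac{\omega(t)^3}{t^2}\,dt .$$

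(iii) In this case $\theta(s)=s^{-1/(1-\nu)}$ for $s\ge1$.

(iv) The claim is clear if $\omega(t)\le st$. Otherwise $t<1$, because $\omega(t)/t\le\omega(1)<s$ for $t\ge1$. Hence $t\le\theta(s)<1$. By continuity, $\omega(\theta(s))=s\theta(s)$, and so $t\,\omega(t)\le s\theta(s)^2$. $\square$

The last lemma is essentially inequality (2.7) of [15], with $C_x$ replaced by an arbitrary closed convex set containing $\mathbb Q$.

**Lemma 2.4.** *Assume $(C_2)$. Let $D\supset\mathbb Q\neq\emptyset$ be closed and convex, $\chi>0$, $\zeta\in(0,1]$ and $\gamma\ge0$. For $x\in\mathscr H$, put*

$$y=\mathscr P_D[x-\chi\mathscr A(x)],\qquad x^+=\mathscr P_W[x-\zeta\chi\mathscr A(y)],$$

*where $W=\{w:\langle x-\chi\mathscr A(x)-y,w-y\rangle\le\gamma\|x-y\|^2\}$. Suppose that $\chi\|\mathscr A(x)-\mathscr A(y)\|\le\beta\|x-y\|$ with $\beta\ge0$, and put $\sigma:=\zeta(1-\beta-2\gamma)$. Then, for all $z\in\mathbb Q$,*

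$$\|x^+-z\|^2\le\|x-z\|^2-\sigma\big(\|x-y\|^2+\|x^+-y\|^2\big)-2\zeta\chi\langle\mathscr A(z),y-z\rangle .$$

*Proof.* Write $r=\|x-y\|$ and $\bar r=\|x^+-y\|$. Since $z\in D\subset W$, the projection inequality gives

$$\|x^+-z\|^2\le\|x-z\|^2-\|x-x^+\|^2-2\zeta\chi\langle\mathscr A(y),y-z\rangle-2\zeta\chi\langle\mathscr A(y),x^+-y\rangle .$$

Since $x^+\in W$, we have

$$\begin{aligned}-2\chi\langle\mathscr A(y),x^+-y\rangle&=2\chi\langle\mathscr A(x)-\mathscr A(y),x^+-y\rangle+2\langle x-\chi\mathscr A(x)-y,x^+-y\rangle\\&\quad-2\langle x-y,x^+-y\rangle\\&\le\beta(r^2+\bar r^2)+2\gamma r^2-(r^2+\bar r^2-\|x-x^+\|^2).\end{aligned}$$

Combine these inequalities, and use $\zeta\le1$ and the monotonicity of $\mathscr A$. $\square$

## 3. Outer Approximation Schemes

Put $\alpha_k:=2\chi_k/(\tau_k+\chi_k)$, which equals $2/(k+1)$ for constant steps. Starting from $u^0=x^1\in\mathscr H$, define for $k\ge1$

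$$\begin{cases}p^k=(1-\alpha_k)u^{k-1}+\alpha_kx^k,\\ y^k=\mathscr P_{C_{x^k}\cap C_{p^k}}[x^k-\chi_k\mathscr A(x^k)],\\ x^{k+1}=\mathscr P_{W_k}[x^k-\zeta\chi_k\mathscr A(y^k)],\\ u^k=(1-\alpha_k)u^{k-1}+\alpha_ky^k,\end{cases}\tag{3.1}$$

where $W_k=\{w:\langle x^k-\chi_k\mathscr A(x^k)-y^k,w-y^k\rangle\le\gamma\|x^k-y^k\|^2\}$. The averages affect $x^k$ and $y^k$ only through the extra polyhedron $C_{p^k}$. When $m=1$, both projections have closed forms.

We use the notation

$$T_k:=\frac{\chi_k}{\alpha_k}=\frac{\tau_k+\chi_k}2,\qquad r_k:=\|x^k-y^k\|,\qquad\bar r_k:=\|x^{k+1}-y^k\| .$$

Since $\tau_k\ge k\chi_k$, we have $\alpha_k\le2/(k+1)$. Moreover,

$$0\le T_k-\chi_k=T_{k-1}-\tfrac12\chi_{k-1},\quad\forall k\ge2.\tag{3.2}$$

Thus $1-\alpha_k\le T_{k-1}/T_k$, and $T_k\to\infty$ implies $\sum\alpha_k=\infty$.

**Theorem 3.1.** *Assume $(C_1)$–$(C_3)$, (2.2), (1.3), and*

$$\zeta\in(0,1],\qquad\gamma\ge0,\qquad L\chi_\infty+2\gamma<1.\tag{3.3}$$

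*Then the sequences generated by (3.1) have the following properties.*

(i) *$\{x^k\}$ is bounded and $\sum_k(r_k^2+\bar r_k^2)<\infty$.*

(ii) *There is a constant $K$, depending on the problem, the parameters and $x^1$, such that for all large $k$, all $i\in I$ and all $z\in\mathbb Q$,*
$$c_i(u^k)\le\frac K{\tau_k},\qquad\langle\mathscr A(z),u^k-z\rangle\le\frac{K(1+\|z\|^2)}{\tau_k}.$$

(iii) *$\{u^k\}$ converges weakly to a point $q^*\in\Theta$.*

*Proof.* By (3.3), there are $\beta\in(0,1-2\gamma)$ and $k_0\ge2$ such that

$$\chi_k\|\mathscr A(x^k)-\mathscr A(y^k)\|\le\beta r_k,\quad\forall k\ge k_0.\tag{3.4}$$

With $\sigma=\zeta(1-\beta-2\gamma)>0$, Lemma 2.4 gives, for $k\ge k_0$ and $z\in\mathbb Q$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\sigma(r_k^2+\bar r_k^2)-2\zeta\chi_k\langle\mathscr A(z),y^k-z\rangle.\tag{3.5}$$

*Step 1: The linearization error.* Let $l_i(z)=c_i(p^k)+\langle\nabla c_i(p^k),z-p^k\rangle$. Then $l_i(y^k)\le0$ and $l_i(u^{k-1})\le c_i(u^{k-1})$. Hence $l_i(u^k)\le(1-\alpha_k)c_i(u^{k-1})$. Since $\|u^k-p^k\|=\alpha_kr_k$, inequality (2.1) yields

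$$T_kc_i(u^k)\le(T_k-\chi_k)c_i(u^{k-1})+\kappa\delta_k,\qquad\delta_k:=\chi_kr_k\,\omega(\alpha_kr_k).\tag{3.6}$$

We have $\omega(\alpha_kr_k)\le\omega(2r_k/k)\le2\omega(r_k/k)$. Fix $\eta>0$, and apply Lemma 2.3(iv) with $t=r_k/k$ and $s=\eta k/\chi_k$. For all large $k$, this gives

$$\delta_k\le2\eta\,(r_k^2+d_k),\qquad d_k:=k^2\theta(\eta k/\chi_k)^2.\tag{3.7}$$

By (1.3) and Lemma 2.3(i), $\sum d_k<\infty$ for every choice of $\eta$.

*Step 2: Boundedness.* Let $q\in\Theta$, let $\lambda$ be any multiplier of $q$, and put $\Lambda=\sum_i\lambda_i$. From (3.6) and the identity $T_ku^k=(T_k-\chi_k)u^{k-1}+\chi_ky^k$, we obtain

$$T_kG_q(u^k)\le(T_k-\chi_k)G_q(u^{k-1})+\chi_k\langle\mathscr A(q),y^k-q\rangle+\kappa\Lambda\delta_k.\tag{3.8}$$

Define

$$E_k(q):=\|x^{k+1}-q\|^2+2\zeta T_kG_q(u^k)\ge0 .$$

Choose $\eta$ with $8\zeta\kappa\Lambda\eta\le\sigma$. Multiply (3.8) by $2\zeta$ and add (3.5) with $z=q$. The terms containing $\langle\mathscr A(q),y^k-q\rangle$ cancel. By (3.2) and (3.7), for all large $k$,

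$$E_k(q)\le E_{k-1}(q)-\zeta\chi_{k-1}G_q(u^{k-1})-\frac\sigma2(r_k^2+\bar r_k^2)+\frac\sigma2d_k .$$

Lemma 2.1(i) now shows that

$$\lim_kE_k(q)\text{ exists},\qquad\sum_k\chi_kG_q(u^k)<\infty,\qquad\sum_k(r_k^2+\bar r_k^2)<\infty.\tag{3.9}$$

This proves (i). It follows that $\{y^k\}$ and $\{u^k\}$ are bounded and, by (3.7), that $\sum\delta_k<\infty$.

*Step 3: The rates.* By (3.2) and (3.6),

$$T_k[c_i(u^k)]_+\le T_{k-1}[c_i(u^{k-1})]_++\kappa\delta_k .$$

Hence $T_k[c_i(u^k)]_+$ is bounded. Next, for $z\in\mathbb Q$, put

$$e_k=2\zeta T_k\langle\mathscr A(z),u^k-z\rangle+\|x^{k+1}-z\|^2,\qquad\rho_k=\frac{T_k-\chi_k}{T_{k-1}}\in[0,1].$$

Inequality (3.5) gives $e_k\le\rho_ke_{k-1}+(1-\rho_k)\|x^k-z\|^2$ for $k>k_0$. Therefore

$$e_k\le\max\Big\{e_{k_0},\ \sup_j\|x^j-z\|^2\Big\}.$$

By $(C_2)$, the right-hand side is at most a constant multiple of $1+\|z\|^2$. Since $T_k\ge\tau_k/2$, (ii) follows.

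*Step 4: Weak convergence.* By (ii), the weak lower semicontinuity of the $c_i$, and Lemma 2.2(i), every weak cluster point of $\{u^k\}$ lies in $\Theta$. Let $q$ and $q'$ be two such points. We compare their energies, as is done for inertial methods in [6, 12]. Since $E_k(q)-E_k(q')$ converges, there is $\ell\in\mathbb R$ such that

$$\langle x^{k+1},q-q'\rangle-\zeta T_k\big(G_q(u^k)-G_{q'}(u^k)\big)\to\ell.\tag{3.10}$$

As $\bar r_k\to0$, the same holds with $y^k$ in place of $x^{k+1}$. Put $a_k=|\langle u^k,q-q'\rangle-\ell|$. The recursion for $u^k$ and the identity $\alpha_kT_k=\chi_k$ give

$$a_k\le(1-\alpha_k)a_{k-1}+\alpha_kb_k+\zeta\chi_k\big(G_q(u^k)+G_{q'}(u^k)\big),$$

where $b_k\to0$. The last term is summable by (3.9), so $a_k\to0$ by Lemma 2.1(ii). Thus $\langle q,q-q'\rangle=\ell=\langle q',q-q'\rangle$, and hence $q=q'$. This proves (iii). $\square$

So far the polyhedron $C_{x^k}$ has not been used. It serves to pass from the averages to the iterates.

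**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose also that $\chi_\infty>0$. Then every weak cluster point of $\{x^k\}$ lies in $\Theta$. Moreover, $x^k\rightharpoonup q^*$ and $y^k\rightharpoonup q^*$ in each of the following cases:*

(a) *the gradients $\nabla c_i$ are Lipschitz continuous;*

(b) *$\mathscr A$ is constant on $\Theta$;*

(c) *$\dim\mathscr H<\infty$.*

*Proof.* Since $y^k\in C_{x^k}$, inequality (2.1) gives $c_i(y^k)\le\kappa r_k\omega(r_k)\to0$. For $z\in\mathbb Q$, the definition of $y^k$ gives

$$\chi_k\langle\mathscr A(x^k),y^k-z\rangle\le\langle x^k-y^k,y^k-z\rangle .$$

Hence

$$\langle\mathscr A(z),x^k-z\rangle\le\langle\mathscr A(x^k),x^k-z\rangle\le r_k\Big(\|\mathscr A(x^k)\|+\frac{\|y^k-z\|}{\chi_\infty}\Big)\to0 .$$

The first assertion follows from Lemma 2.2(i).

It remains to show that $\{x^k\}$ converges weakly in each case. Indeed, $\{y^k\}$ then has the same limit, and so do its averages $\{u^k\}$ by Lemma 2.1(ii).

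*Case (a).* Let $L'$ be a common Lipschitz constant of the gradients, so that $c_i(y^k)\le L'r_k^2$. For $q\in\Theta$, the inequality $G_q(y^k)\ge0$ gives $-\langle\mathscr A(q),y^k-q\rangle\le\Lambda L'r_k^2$. The right-hand side is summable. By (3.5) and Lemma 2.1(i), $\|x^k-q\|$ converges, and Lemma 2.2(iii) applies.

*Case (b).* Let $q,q'\in\Theta$ be weak cluster points of $\{x^k\}$, and let $\lambda$ be a multiplier of $q$. Since $\mathscr A(q)=\mathscr A(q')$, we have $\langle\mathscr A(q),q'-q\rangle=0$. Therefore

$$0\le G_q(q')=\sum_i\lambda_ic_i(q')\le0 .$$

Thus $q'$ minimizes $G_q$, and $\lambda$ is also a multiplier of $q'$. With this choice of multiplier, $G_{q'}=G_q$. The limit (3.10) holds for any two solutions, so $\langle x^k,q-q'\rangle$ converges. Hence $q=q'$.

*Case (c).* Since $\{x^k\}$ is bounded and $\sum\alpha_k=\infty$, compactness provides a point $q$ such that

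$$\sum_{k:\ \|x^{k+1}-q\|<\varepsilon}\alpha_k=\infty,\quad\forall\varepsilon>0 .$$

This point is a cluster point of $\{x^k\}$, so $q\in\Theta$. By (3.9), $\sum_k\alpha_kT_kG_q(u^k)<\infty$. Consequently, for each $\varepsilon>0$, infinitely many $k$ satisfy both $\|x^{k+1}-q\|<\varepsilon$ and $T_kG_q(u^k)<\varepsilon$. The limit of $E_k(q)$ is therefore zero, and $x^k\to q$. $\square$

**Remark 3.1.** Under (1.4), the constant $L$ need not be known either. Take $\beta_0\in(0,1-2\gamma)$ and use the self-adaptive rule (cf. [18])

$$\chi_{k+1}=\min\Big\{\chi_k,\ \frac{\beta_0r_k}{\|\mathscr A(x^k)-\mathscr A(y^k)\|}\Big\},$$

with $\chi_{k+1}=\chi_k$ if the denominator vanishes. Then $\chi_\infty\ge\min\{\chi_1,\beta_0/L\}>0$ and $\chi_k/\chi_{k+1}\to1$. Hence (3.4) holds, and this is the only use of the last inequality in (3.3). Condition (1.3) holds because $\chi_k\le\chi_1$. Both theorems therefore remain valid.

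## 4. Divergence Examples

Put $\Omega(t)=\int_0^t\omega(s)\,ds$. On any Hilbert space, the function $\varphi(w)=\Omega(\|w\|)$ is convex, with $\nabla\varphi(w)=\omega(\|w\|)w/\|w\|$ and $\nabla\varphi(0)=0$. It satisfies

$$\|\nabla\varphi(w)-\nabla\varphi(w')\|\le4\,\omega(\|w-w'\|).\tag{4.1}$$

To see this, let $R=\|w\|\ge R'=\|w'\|$ and $d=\|w-w'\|>0$. Since $R\ge d/2$, the left-hand side is at most

$$\frac{\omega(R)}Rd+\Big(\omega(R')-\frac{R'}R\omega(R)\Big)\le\frac{2\omega(R)}Rd\le4\omega(d).$$

All the examples below have one constraint $c(w,\xi)$, with $\xi\in\mathbb R$, and the constant cost $\mathscr A\equiv a:=(0,1)$. We begin with scheme (1.1).

**Example 4.1.** Fix $\chi>0$, $\zeta\in(0,1]$, $\gamma\in[0,1/2)$ and $w_0>0$. In $\mathbb R^2$, let

$$c(w,\xi)=\kappa_0\,\Omega(|w|)-\xi,\qquad\kappa_0=\frac{2w_0}{\zeta\chi\,\omega(w_0)} .$$

Then $(C_1)$–$(C_3)$ hold and $\Theta=\{0\}$. At $x=(w_0,\xi)$, the gradient of $c$ is $n=(2w_0/(\zeta\chi),-1)$. Put $\lambda=(c(x)+\chi)/\|n\|^2$. When $\lambda>0$, one step of (1.1) gives $y=x-\chi a-\lambda n$ and $x^+=x-\zeta\chi a-\mu n$, where

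$$\mu\|n\|^2=\big[(1-\gamma)\lambda\|n\|^2-(1-\zeta-2\gamma)\chi-\gamma\chi^2/\lambda\big]_+ .$$

Thus $\mu$ is continuous in $\lambda$, tends to $0$ as $\lambda\downarrow0$, and tends to $\infty$ as $\lambda\to\infty$. Some $\xi$ therefore gives $\mu=\zeta\chi$, and then $x^+=(-w_0,\xi)$. By symmetry, the orbit has period two.

For $\omega(t)=t$, this shows that no fixed parameters make (1.1) converge on all parabolic constraints. For $\omega(t)=t^\nu$ with $\nu<1$, we can choose $w_0$ so that $\kappa_0=1$. A single problem then defeats all the above parameter choices.

We now allow arbitrary points of linearization and unlimited memory.

**Definition 4.1.** Consider problems in $\ell^2\times\mathbb R$ with $m=1$ and $\mathscr A\equiv a$. A *linearization scheme with steps $\{\chi_k\}$* is a deterministic rule, with constants $N\in\mathbb N$ and $\zeta>0$, that starts from $x^1=0$ and proceeds as follows. At step $k$ it evaluates $c$ and $\nabla c$ at $N$ points $z^{N(k-1)+1},\dots,z^{Nk}$, each an arbitrary function of the earlier evaluations. It then sets

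$$x^{k+1}=x^k-\chi_k'a-\sum_{n=1}^{Nk}\mu_{k,n}\nabla c(z^n),\qquad\chi_k'\ge\zeta\chi_k,\quad\mu_{k,n}\ge0,$$

where the coefficients may depend on all evaluations made so far.

Projecting $x^k-\chi_ka$ onto any polyhedron formed from stored linearizations, or from their convex combinations, is a step of this kind. So are the steps of (1.1), with $N=1$, and of (3.1), with $N=2$. Indeed, the normal vector of $W_k$ is a nonnegative combination of the gradients used. Adding an inertial term with a nonnegative coefficient to such a projection step also preserves this form.

The next lemma constructs a function whose gradients reveal one coordinate at a time and have a prescribed minimal total mass.

**Lemma 4.1.** *Let $t_1\ge t_2\ge\dots>0$ with $\sum n^2t_n^2<\infty$. There is a convex, Fréchet differentiable function $f:\ell^2\to[0,\infty)$ with the following properties.*

(i) *$f$ attains the value $0$.*

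(ii) *$\|\nabla f(w)-\nabla f(w')\|\le8\,\omega(\|w-w'\|)$ for all $w,w'$.*

(iii) *If $w_j=0$ for all $j\ge n$, then $g=\nabla f(w)$ satisfies $g_j\ge0$ for all $j$, $g_j=0$ for $j>n$, and $\sum_jg_j\ge\omega(t_n)$.*

*Proof.* Put $b_n=\sum_{j\ge n}t_j$. By Lemma 2.1(iii), $b\in\ell^2$, and $b_n$ decreases strictly to $0$. Let $\psi:[0,\infty)\to[0,\infty)$ be the convex $C^1$ function with $\psi(0)=\psi'(0)=0$ whose derivative satisfies

$$\psi'(b_{n+1})=\omega(t_n),\quad\forall n\ge1,$$

is affine between these points, and is constant on $[b_2,\infty)$. For $w\in\ell^2$ and $s\ge0$, let $h(w,s)\in\ell^2$ have the coordinates $[w_j+b_j-s]_+$. Define

$$f(w):=\min_{s\ge0}\big\{\psi(s)+\varphi(h(w,s))\big\}.\tag{4.2}$$

The expression in braces is jointly convex in $(w,s)$, is continuous in $s$, and tends to $\infty$ with $s$. Hence the minimum is attained and $f$ is convex. Clearly $f\ge0$ and $f(-b)=0$, which proves (i).

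Let $s$ be a minimizer for $w$, and put $h=h(w,s)$ and $g=\nabla\varphi(h)$. For $v\in\ell^2$, we have $0\le h(w+v,s)_j\le|h_j+v_j|$. By (4.1),

$$f(w+v)\le\psi(s)+\varphi(h+v)\le f(w)+\langle g,v\rangle+4\|v\|\,\omega(\|v\|).\tag{4.3}$$

Together with $f(w+v)\ge2f(w)-f(w-v)$, this shows that $f$ is Fréchet differentiable at $w$ with $\nabla f(w)=g$.

Now let $g'=\nabla f(w')$, $d=\|w-w'\|>0$, and $\|e\|=1$. Convexity and (4.3) at $w'$ give

$$f(w+de)\ge f(w')+\langle g',w-w'\rangle+d\langle g',e\rangle\ge f(w)-4d\,\omega(d)+d\langle g',e\rangle .$$

Comparing this with (4.3) for $v=de$, we get $\langle g'-g,e\rangle\le8\omega(d)$. This proves (ii).

Finally, suppose that $w_j=0$ for $j\ge n$. Near any $s>0$, only finitely many coordinates of $h(w,\cdot)$ are nonzero. The derivative in $s$ of the expression in (4.2) is

$$\psi'(s)-\sum_j\nabla\varphi(h(w,s))_j.\tag{4.4}$$

If $0<s<b_{n+1}$, then $h(w,s)_n=b_n-s>t_n$. Since the coordinates of $\nabla\varphi(h(w,s))$ are nonnegative,

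$$\sum_j\nabla\varphi(h(w,s))_j\ge\|\nabla\varphi(h(w,s))\|=\omega(\|h(w,s)\|)>\omega(t_n)\ge\psi'(s).$$

Thus (4.4) is negative on $(0,b_{n+1})$, and every minimizer satisfies $s\ge b_{n+1}$. For such a minimizer, $h_j=0$ and hence $g_j=0$ for $j>n$. Also, (4.4) vanishes there, so $\sum_jg_j=\psi'(s)\ge\omega(t_n)$. This proves (iii). $\square$

**Theorem 4.1.** *Let $\omega$ be a modulus, let $\{\chi_k\}$ satisfy (2.2), and suppose that (1.3) fails. For every linearization scheme with these steps, there is a problem in $\ell^2\times\mathbb R$ with $m=1$ and $\mathscr A\equiv a$, satisfying $(C_1)$–$(C_3)$ with $\kappa=8$, on which $\{x^k\}$ is unbounded.*

*Proof.* *Step 1: Choice of $\{t_n\}$.* By Lemma 2.3(i), $S(2^j)=\infty$ for every $j$. In particular, $\theta$ is positive everywhere. Split $\mathbb N$ into consecutive finite blocks $B_1,B_2,\dots$ and put

$$t_n=\theta(2^jn/\chi_n),\quad n\in B_j,$$

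where each $B_j$ is the shortest block for which $\sum_{n\in B_j}n^2t_n^2\ge4^{-j}$. The sequence $\{t_n\}$ is positive and nonincreasing. By the definition of $\theta$,

$$2^jnt_n\le\chi_n\omega(t_n)\le\chi_1\omega(1),\quad\forall n\in B_j .$$

Together with the minimality of $B_j$, this gives

$$\sum_{n\in B_j}n^2t_n^2\le4^{-j}\big(1+\chi_1^2\omega(1)^2\big),\qquad\sum_{n\in B_j}\chi_n^2\omega(t_n)^2\ge1 .$$

Therefore

$$\sum_nn^2t_n^2<\infty,\qquad\sum_n\chi_n^2\,\omega(t_n)^2=\infty.\tag{4.5}$$

Let $f$ be the function that Lemma 4.1 provides for this sequence.

*Step 2: Choice of the constraint.* For an orthonormal sequence $\{e^j\}\subset\ell^2$, let $U:\ell^2\to\ell^2$ be the isometry $Uv=\sum_jv_je^j$, and put

$$c(w,\xi)=f(U^*w)-\xi .$$

Then $\nabla c(w,\xi)=(U\nabla f(U^*w),-1)$, and $(C_2)$ and $(C_3)$ hold with $\kappa=8$. The point $(0,f(0)+1)$ is a Slater point. If $f(\bar v)=0$, then $(U\bar v,0)$ is a solution. So $(C_1)$ holds as well.

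We choose the vectors $e^n$ while the scheme runs. When it requests the point $z^n=(w^n,\xi^n)$, let $e^n$ be a unit vector orthogonal to $w^1,\dots,w^n$ and $e^1,\dots,e^{n-1}$. All later vectors $e^j$ will also be orthogonal to $w^n$, so the coordinates of $U^*w^n$ with $j\ge n$ vanish. By Lemma 4.1(iii), $c(z^n)$ and $\nabla c(z^n)$ depend only on $e^1,\dots,e^n$. The construction is therefore consistent, and it yields one problem on which

$$\nabla c(z^n)=(Ug^n,-1),\qquad g^n_j\ge0,\qquad g^n_j=0\ \ (j>n),\qquad\sum_jg^n_j\ge\omega(t_n).\tag{4.6}$$

*Step 3: Unboundedness.* Put

$$v^k=\sum_{l\le k}\sum_{n\le Nl}\mu_{l,n}g^n,\qquad M_k=\sum_{l\le k}\sum_{n\le Nl}\mu_{l,n}.$$

Then

$$x^{k+1}=\Big(-Uv^k,\ M_k-\sum_{l\le k}\chi'_l\Big).$$

Suppose that $\{x^k\}$ is bounded. Since $\tau_k\to\infty$, the last coordinate shows that

$$M_k\ge\tfrac12\zeta\tau_k\ge\tfrac12\zeta k\chi_k\quad\text{for all large }k .$$

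The vectors $v^k$ are nonnegative, coordinatewise nondecreasing in $k$, and bounded in $\ell^2$. They therefore increase to some $v\in\ell^2$. By (4.6), $v^k$ is supported in $\{1,\dots,Nk\}$, and its coordinates sum to at least $M_k\omega(t_{Nk})$. Hence, for all large $k$,

$$\frac1{Nk}\sum_{j\le Nk}v_j\ge\frac{M_k\,\omega(t_{Nk})}{Nk}\ge\frac\zeta{2N}\,\chi_{Nk}\,\omega(t_{Nk}).$$

By Hardy's inequality, the left-hand side is square summable in $k$. Since $\chi_n\omega(t_n)$ is nonincreasing, it follows that $\sum_n\chi_n^2\omega(t_n)^2<\infty$. This contradicts (4.5). $\square$

The multiplier in this problem equals $1$, so the divergence is not caused by large multipliers. Combining Theorems 3.1 and 4.1 answers the question of Section 1.

**Corollary 4.1.** *Let $\omega$ be a modulus and let $\{\chi_k\}$ satisfy (2.2). The following statements are equivalent.*

(i) *Condition (1.3) holds.*

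(ii) *For every problem satisfying $(C_1)$–$(C_3)$ with $L\chi_\infty<1$, and every starting point, scheme (3.1) with $\zeta=1$ and $\gamma=0$ has bounded iterates whose averages $u^k$ converge weakly to a solution.*

(iii) *Some linearization scheme with steps $\{\chi_k\}$ has bounded iterates on every problem in $\ell^2\times\mathbb R$ with $m=1$ and $\mathscr A\equiv a$ that satisfies $(C_1)$–$(C_3)$.*

*For constant steps, these statements are equivalent to (1.4). For $\omega(t)=t^\nu$ with $0<\nu<1$ and $\chi_k=\chi k^{-\vartheta}$ with $0\le\vartheta\le1$, they are equivalent to $\vartheta>(1-3\nu)/2$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). Statement (ii) implies (iii), because (3.1) is a linearization scheme and a constant cost allows any $L>0$. Theorem 4.1 shows that (iii) implies (i). The special cases follow from Lemma 2.3(ii) and (iii). $\square$

We close with the limits of these results. Theorem 4.1 is an infinite-dimensional statement. It does not cover anchored (Halpern) iterations, methods with an unbounded number of linearizations per step, or methods that also project onto a known bounded set. For constant steps under (1.4), we have proved weak convergence of the averages in general, but weak convergence of $\{x^k\}$ itself only in the three cases of Theorem 3.2. We do not know whether it holds outside them.
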